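# Weak Learnability of *k*-Partite Ranking: A Sharp Threshold at π/8

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a ranking algorithm that does better than chance can be turned into one that is nearly perfect. In classification and in bipartite ranking, it always can. We show that in the $k$-partite ranking of tie-free orders the answer is governed by a threshold, which we characterize for every $k$, every vector of class probabilities, and every ranking error of Rajaram and Agarwal. When misranked pairs are simply counted, the threshold lies below chance for four or more equally likely ratings and tends to $\pi/8$. For the Kendall error of a complete ranking it is exactly $\pi/8$. Below the threshold we give a polynomial-time boosting algorithm, and at the threshold we exhibit a class on which no improvement is possible. We also give a combinatorial dimension that determines whether chance can be beaten at all.

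## 1 Introduction

Noor selects films for a festival. She can put any films in order of merit, but has time to watch only a few of the submissions. Two vendors offer programs that learn from the films she has seen and rank the rest. The first guarantees that, whatever the pool of submissions, at most 39% of the pairs will be put in the wrong order. The second guarantees 40%. Noor wonders whether, by running a program on many carefully chosen pools and combining the results, she could obtain a nearly perfect ranking. We shall see that the first guarantee is always enough, and that the second is not.

To formalize her question, we use the $k$-partite setting of Rajaram and Agarwal [15]. Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,k\}$, in which rating $l$ has probability $\rho_l>0$. We take $\mathcal X$ to be countable. For a ranking function $h:\mathcal X\to\mathbb R$, write
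$$\lambda(h,x,x')=\mathbf I_{\{h(x)<h(x')\}}+\tfrac12\mathbf I_{\{h(x)=h(x')\}}.$$
For $\alpha\ge0$, the $k$-partite error of $h$ is
$$R_\alpha(h;\mathcal D)=\frac1Z\,\mathbf E\big[\mathbf I_{\{y<y'\}}(y'-y)^\alpha\lambda(h,x',x)\big],\qquad Z=\sum_{l<m}(m-l)^\alpha\rho_l\rho_m,\tag{1}$$
where $(x,y)$ and $(x',y')$ are independent. This is the error of [15], rescaled so that a constant function has error $1/2$. If Noor reports her complete order $f$ instead of ratings, and instances are drawn from $\mu$, the corresponding measure is the Kendall error
$$K(h;\mu,f)=2\,\mathbf E\big[\mathbf I_{\{f(x)<f(x')\}}\lambda(h,x',x)\big].\tag{2}$$

Why does classical boosting not answer her question? Weak and strong learnability are equivalent in classification [16] and in bipartite ranking [12]. For general orders, RankBoost [6] requires a weak learner that succeeds under arbitrary distributions on *pairs*. A guarantee on (1) or (2) concerns two independent draws, so Noor can reweight only *instances*. When $k=2$ the error does not depend on the class probabilities $\boldsymbol\rho$, but, as observed in [15], for larger $k$ it does. A guarantee at a given $\boldsymbol\rho$ need not provide an advantage on any particular pair of ratings.

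Earlier work on generalization in ranking gives conditions under which the error can be estimated or made small [1, 2, 4, 15]. It does not say how small the error can be when a class is not learnable. The work closest to ours is that of Bressan et al. [3], who express boosting thresholds for cost-sensitive classification as values of games. Their losses involve one instance at a time, as do the losses used in boosting for multi-label ranking [10]. Our threshold is also a max–min value, but it arises from the interaction between instances.

Section 2 defines the threshold and Section 3 states the results. Complete proofs are in the appendices.

## 2 Limiting Error and Designs

Throughout, $\mathcal F$ is a class of injective functions $\mathcal X\to\mathbb R$, that is, a class of tie-free orders.[^1] We say that $f$ *ranks $\mathcal D$ perfectly* if $f(x)<f(x')$ whenever $(x,y)$ and $(x',y')$ lie in the support of $\mathcal D$ and $y<y'$. Algorithms may be randomized and may output any ranking function.

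[^1]: Some such assumption is needed. Suppose that ties are allowed, that one known instance has each of the values $3,\dots,k$, and that all others have arbitrary values in $\{1,2\}$. This class is not learnable, yet for equally likely ratings the error $R_0=1/(k(k-1))$ is attained without any data.

**Definition 1 (Limiting error).** *The* limiting error *$L_\alpha(\mathcal F;\boldsymbol\rho)$ is the infimum, over all sample sizes and algorithms, of $\sup_{\mathcal D}\mathbf E\,R_\alpha(h_S;\mathcal D)$. Here $h_S$ is the output on an i.i.d. sample $S$, and $\mathcal D$ ranges over the distributions with class probabilities $\boldsymbol\rho$ that some $f\in\mathcal F$ ranks perfectly. The class $\mathcal F$ is* learnable *if its limiting error is zero for all $k$, $\boldsymbol\rho$ and $\alpha$.*

Two classes on $\{1,2,\dots\}$ will turn out to be extremal. In both, an arbitrary set $U$ of instances forms an upper pile, and the other instances form a lower pile with $f(x)=-1/x$. In $\mathcal F_+$ we put $f(x)=x$ on $U$, so the two piles are sorted in the same direction. In $\mathcal F_-$ we put $f(x)=1/x$ on $U$, so they are sorted in opposite directions. The next definition describes what a learner knows about such a problem when it cannot predict the pile.

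**Definition 2 (Design).** *A* design *for $\boldsymbol\rho$ is a finite list of* types *$(l_i,m_i,b_i,a_i)$, $1\le i\le r$, with $a_i,b_i\ge0$, such that:*

- *the ratings satisfy $l_1\le\dots\le l_r\le\min_i m_i$, and $(m_i)$ is monotone;*
- *the distribution $P$ that puts mass $b_i$ on $(i,l_i)$ and mass $a_i$ on $(i,m_i)$ has class probabilities $\boldsymbol\rho$.*

*The design is* crossing *if $(m_i)$ is nondecreasing, and* nested *if $(m_i)$ is nonincreasing. Its* value *is $\operatorname{val}(P)=\min_g R_\alpha(g;P)$, where $g$ ranges over the ranking functions on $\{1,\dots,r\}$.*

Merging types with the same pair of ratings cannot decrease the value, and the pair changes at most $k-1$ times along the list. After padding with types of mass zero, we may therefore always take $r=k$. In particular, the maxima below exist by compactness.

**Definition 3 (Weak learning threshold).** *Let $V_+$ and $V_-$ be the largest values of a crossing design and of a nested design for $\boldsymbol\rho$. Define*
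$$\theta_\alpha(\boldsymbol\rho)=\min\{V_+,V_-\}.$$

## 3 Weak Learning Thresholds

Our first result shows that this finite-dimensional quantity is the exact boundary of boosting. In running times, an arithmetic operation, a call to the weak algorithm, and an evaluation of one of its outputs each count as one step.

**Theorem 1.** *Fix $k\ge2$, $\boldsymbol\rho$ and $\alpha\ge0$, and let $\theta=\theta_\alpha(\boldsymbol\rho)$.*

*(i) Let $\beta>0$. Suppose that an algorithm $\mathcal W$, given $M_0$ examples, has expected error at most $\theta-\beta$ whenever $\mathcal D$ has class probabilities $\boldsymbol\rho$ and is ranked perfectly by some $f\in\mathcal F$. It may also be shown the order of its examples under $f$. Then $\mathcal F$ is learnable.*

*Moreover, for every $\epsilon>0$ there is an algorithm that, for all $\mu$ and all $f\in\mathcal F$, takes a sample from $\mu$ ordered by $f$ and returns $h$ with $\mathbf E\,K(h;\mu,f)\le\epsilon$. Given two designs attaining $V_+$ and $V_-$, its sample size and running time are polynomial in $M_0$, $k$, $1/\beta$ and $1/\epsilon$.*

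*(ii) Neither $\mathcal F_+$ nor $\mathcal F_-$ is learnable, and at least one of them has limiting error exactly $\theta$.*

Thus $\theta$ is the smallest limiting error of any class that is not learnable. The proof (Appendix A) cuts the ordered sample into blocks and runs a separate boosting process for each pair of blocks. A design combines $k$ of these processes into one ranking problem, on which $\mathcal W$ must help at least one of them. We cannot choose which one, but a matching argument shows that the processes left unfinished do little harm.

Next we evaluate the threshold. Write $\mathbf u_k=(1/k,\dots,1/k)$.

**Theorem 2.** *(i) If $k\le3$ or $\alpha=1$, then $\theta_\alpha(\boldsymbol\rho)=1/2$ for every $\boldsymbol\rho$.*

*(ii) For every $\boldsymbol\rho$, with $\kappa=\sum_l\rho_l^2$,*
$$\frac{\pi/8-\kappa}{1-\kappa}\;\le\;\theta_0(\boldsymbol\rho)\;\le\;\frac{\pi/8}{1-\kappa}.$$

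*(iii) For every $k\ge4$, we have $\theta_0(\mathbf u_k)<1/2$.*

The two errors singled out in [15] therefore behave differently: any advantage in $R_1$ can be boosted, while a small advantage in $R_0$ in general cannot. The cases in (i) are among those for which Uematsu and Lee [18] found an explicit optimal ranking function. The constant $\pi/8$ comes from an area maximization problem whose solution is a quarter circle (Appendix B).

For complete rankings the error terms disappear, and we obtain the answer to Noor's question.

**Theorem 3.** *Let $\beta>0$. Suppose that an algorithm, given $M_0$ instances drawn from $\mu$ and ordered by $f$, has expected Kendall error at most $\pi/8-\beta$ for all $\mu$ and all $f\in\mathcal F$. Then it can be boosted to expected Kendall error $\epsilon$, with sample size and running time polynomial in $M_0$, $1/\beta$ and $1/\epsilon$.*

*The constant is optimal. On $\mathcal F_+$, a polynomial-time algorithm has worst-case expected Kendall error tending to $\pi/8$, and no algorithm has worst-case expected Kendall error below $\pi/8$ at any sample size.*

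Since beating chance does not imply learnability, it needs a characterization of its own.

**Definition 4 (Nesting dimension).** *Distinct instances $x_1,\dots,x_d$ are* nest-shattered *by $\mathcal F$ if, for every $b\in\{0,1\}^d$, some $f\in\mathcal F$ satisfies*
$$f(x_i)>f(x_j)\iff b_i=1\qquad\text{for all }i<j.$$
*The* nesting dimension *of $\mathcal F$ is the supremum of such $d$.*

In other words, each instance can be sent either above or below all the later ones.

**Theorem 4.** *If $\mathcal F$ has infinite nesting dimension, then $L_0(\mathcal F;\mathbf u_k)=1/2$ for every $k$. If its nesting dimension is less than $d$, then $L_0(\mathcal F;\mathbf u_k)\le1/2-c_d$ for all $k\ge k_d$, where $c_d>0$ and $k_d$ depend only on $d$.*

The proof (Appendix C) combines an entropy argument with the Erdős–Szekeres theorem.

Having fewer orders does not make a class easier here. On $n$ instances, $\mathcal F_+$ induces $2^n-n$ orders and $\mathcal F_-$ only $2^{n-1}$. Yet for large $k$ the limiting error of $\mathcal F_+$ is close to $\pi/8$, while $\mathcal F_-$ nest-shatters $1,\dots,n$ for every $n$ and has limiting error $1/2$.

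## 4 Conclusion

With many equally likely ratings and the error $R_0$, every class of orders falls into one of three regimes:

- it is learnable;
- it can be learned better than chance, but never below $\pi/8-O(1/k)$;
- it has infinite nesting dimension, and chance cannot be beaten.

The middle regime has no counterpart in bipartite ranking. Our efficient booster uses the order of its training sample; when only ratings are available, our conclusion is statistical. It remains open which values between $\pi/8$ and $1/2$ occur in the limit of large $k$, and what the best constant $c_d$ is.

## A Proof of Theorem 1

**Lemma 1.** *Let $P$ be a design, and let $G_i^-,G_i^+$ be distributions on any instance space. Let $\mathcal D$ be the mixture that draws from $G_i^-$ with rating $l_i$ with probability $b_i$, and from $G_i^+$ with rating $m_i$ with probability $a_i$. Then every $h$ satisfies*
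$$R_\alpha(h;\mathcal D)\ge\operatorname{val}(P)-2\Delta,\qquad \Delta=\max_i\sup_t\big|G_i^+(h>t)-G_i^-(h>t)\big|.$$

*Proof.* Obtain $\mathcal D'$ by replacing each $G_i^+$ with $G_i^-$. Conditionally on any rating, the distribution function of $h(x)$ changes by at most $\Delta$. The loss $\lambda$ is a monotone $[0,1]$-valued function of each of its two scores, so the error changes by at most $2\Delta$.

Now draw $x_i\sim G_i^-$ independently and put $g(i)=h(x_i)$. Then $R_\alpha(h;\mathcal D')=\mathbf E\,R_\alpha(g;P)$. Indeed, pairs of different types contribute equally to both sides, and pairs of the same type have mean loss $1/2$ on both sides. Finally, $R_\alpha(g;P)\ge\operatorname{val}(P)$. ∎

### A.1 The booster

Let the sample have size $M$, and set
$$N=\lceil17k^2/\epsilon\rceil,\qquad\eta=\beta/8,\qquad T_0=\lceil3\eta^{-2}\ln M\rceil.$$

**Blocks.** Scan the distinct sample instances in increasing order. Start a new block whenever the empirical mass of the current one would exceed $1/N$. Each block is a single instance or has mass at most $1/N$. Two consecutive blocks have total mass greater than $1/N$, so there are at most $2N$ blocks $I_1,I_2,\dots$.

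**Votes.** For each $i<j$, keep a sum $v_{ij}$ of $\{\pm1\}$-valued classifiers, called votes, initially zero. Give the sample points in $I_i$ the label $\sigma=-1$ and those in $I_j$ the label $\sigma=1$. Let $q_{ij}$ be the distribution on these points proportional to $\exp(-\eta\sigma v_{ij})$. A vote $c$ is added only if $\mathbf E_{q_{ij}}[\sigma c]\ge\eta$.

As in AdaBoost [7], each vote multiplies the total unnormalized weight by at most $\cosh\eta-\eta\sinh\eta\le1-\eta^2/2$. After $T_0$ votes this weight is below one, so $v_{ij}<0$ on $I_i$ and $v_{ij}>0$ on $I_j$. Call the pair $(i,j)$ *open* until it has $T_0$ votes.

**A round.** Suppose that, for some $t$, the open pairs with $i\le t<j$ contain a matching of size $k^2$. Every sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$ [5]. Hence there are open pairs $(i_1,j_1),\dots,(i_k,j_k)$ with $i_1<\dots<i_k\le t$ and with $j_1,\dots,j_k>t$ strictly monotone.

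Take the crossing design if the $j_s$ increase, and the nested design otherwise. Let $G_s^-$ and $G_s^+$ be $q_{i_sj_s}$ conditioned on $I_{i_s}$ and on $I_{j_s}$. The mixture $\mathcal D$ of Lemma 1 has class probabilities $\boldsymbol\rho$, and $f$ ranks it perfectly. Run $\mathcal W$ on $M_0$ draws from $\mathcal D$, obtaining $h$.

By Markov's inequality and $\theta\le1/2$, with probability at least $\beta$ we have $R_\alpha(h;\mathcal D)\le\theta-\beta/2$. Lemma 1 then gives $\Delta\ge\beta/4$. Thus, for some $s$, thresholding $h$ at its value on a sample point and choosing a sign gives a classifier $c$ with
$$\tfrac12\big(\mathbf E_{G_s^+}c-\mathbf E_{G_s^-}c\big)\ge2\eta.$$
Under $q_{i_sj_s}$, this implies $\mathbf E[\sigma c]\ge2\eta-|\mathbf E\sigma|$. So either $c$ or a constant classifier is an admissible vote. The booster searches these candidates and adds an admissible vote if it finds one.

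Rounds are repeated until no such matching exists. At most $2N^2T_0$ votes can be added, so the expected number of rounds is at most $2N^2T_0/\beta$. If more than $T=\lceil2N^2T_0/(\beta\epsilon)\rceil$ rounds are needed, we stop and output a constant. This has probability at most $\epsilon$.

**Output.** By König's theorem, for each $t$ there is now a set $C_t$ of fewer than $k^2$ blocks that meets every open pair with $i\le t<j$. Set $u_t(x)=1$ if
$$\text{there is } j>t,\ j\notin C_t,\ \text{ such that } v_{ij}(x)>0\ \text{ for all } i\le t,\ i\notin C_t,$$
and set $u_t(x)=0$ otherwise. On each block $I_j$ outside $C_t$, we have $u_t=\mathbf I_{\{j>t\}}$. On blocks consisting of a single instance, we store the correct value and use it instead. The empirical error of $u_t$ is then at most $k^2/N$.

Lay the blocks along $[0,1]$, in order, as intervals whose lengths are their masses. Let $z_j$ be the midpoint of block $j$. The booster outputs
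$$H=z_1+\sum_t(z_{t+1}-z_t)\,u_t .$$

### A.2 The error of the booster

**Empirical error.** For $x\in I_j$, put $e(x)=|H(x)-z_j|$. The empirical mean of $e$ is at most $k^2/N$. If $H$ ties or misorders instances $x,x'$ from different blocks, their midpoints are within $2\max\{e(x),e(x')\}$ of each other.

For a fixed $x\in I_j$, any other block with midpoint within $2e(x)$ of $z_j$ lies entirely within $4e(x)$ of $z_j$. These blocks have total mass at most $8e(x)$. Pairs from different blocks therefore contribute at most $16k^2/N$ to the empirical Kendall error. Distinct instances from the same block contribute at most $1/N$. The total is at most $\epsilon$.

**Generalization.** We use sample compression [11]. Fix in advance the random seeds of the $T$ possible calls to $\mathcal W$. Then $H$ can be reconstructed from:

- the sample indices, ratings and order of the examples in each call;
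- the block pair, threshold index and sign of each vote, or its constant value;
- the block sizes, the sets $C_t$, and the indices and blocks of the stored instances.

For $M\ge\max\{M_0,2N\}$, this description consists of $s=O(TM_0+N^2)$ integers in $\{0,\dots,M\}$. For a fixed description, $H$ depends only on the at most $s$ sample instances that it names.

By Hoeffding's inequality for U-statistics [8], the average of a $[0,1]$-valued loss over the pairs of $n$ independent examples falls below its mean by $\delta$ with probability at most $\exp(-2\lfloor n/2\rfloor\delta^2)$. Apply this to the unnamed examples, and take a union bound over the $(M+1)^s$ descriptions. With probability at least $1-1/M$, the true error of $H$ exceeds its empirical error by $O(\sqrt{s\ln M/M})$.

Since $s$ is at most $\ln M$ times a polynomial in $M_0,k,1/\beta,1/\epsilon$, a polynomial $M$ gives expected error at most $3\epsilon$. Rescaling $\epsilon$ proves the algorithmic claim.

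**Learning from ratings alone.** Given a rated sample, with any number of ratings and any class probabilities, choose some $f\in\mathcal F$ consistent with it. Order the sample by $f$ and run the booster. For any exponent, the empirical mean of the loss in (1) is at most a constant times the empirical Kendall error. The description above contains all the order information that was used, so the same compression bound applies to this loss. Hence $\mathcal F$ is learnable, which proves (i).

### A.3 Sharpness

Take the uniform distribution on $2n$ instances, let $U$ be a random half of them, and rate each instance by its pile. For a fixed sample size, the expected bipartite error of any algorithm tends to $1/2$ as $n\to\infty$. So $\mathcal F_+$ and $\mathcal F_-$ are not learnable, and by (i) both have limiting error at least $\theta$. It remains to show that $L_\alpha(\mathcal F_\pm;\boldsymbol\rho)\le V_\pm$.

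Suppose that $f\in\mathcal F_\pm$ ranks $\mathcal D$ perfectly. Within each pile the rating is monotone in $x$, and no rating in the lower pile exceeds a rating in the upper pile. We can thus divide the integers into at most $2k$ intervals, on each of which each pile has a constant rating. These intervals form a crossing design for $\mathcal F_+$ and a nested design for $\mathcal F_-$. Hence some step function with at most $2k$ pieces and values in $\{1,\dots,2k\}$ has error at most $V_\pm$.

These step functions induce polynomially many patterns on $n$ instances. Their empirical errors therefore converge uniformly to their true errors, at a rate independent of $\mathcal D$ [4, 15]. Minimizing the empirical error over them proves (ii). ∎

## B Proofs of Theorems 2 and 3

Let $\omega(u,v)=\sum_{l\ne m}\operatorname{sgn}(m-l)|m-l|^\alpha u_lv_m$, a skew-symmetric form on $\mathbb R^k$, and let $e_l$ be the unit vectors. Symmetrizing (1) gives
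$$R_\alpha(h;\mathcal D)=\frac12-\frac1{4Z}\,\mathbf E\big[\omega(e_y,e_{y'})\operatorname{sgn}(h(x')-h(x))\big].\tag{3}$$
When $\alpha=0$ we have $2Z=1-\kappa$. So if the true order is consistent with the ratings, then
$$(1-\kappa)R_0\;\le\;K\;\le\;(1-\kappa)R_0+\kappa.\tag{4}$$

We use a continuous version of $\mathcal F_+$. An item consists of a position $x$ in an interval and a pile. The upper pile has density $a(x)$ and the lower pile has density $b(x)$, where $\int(a+b)=1$. The true order is first by pile and then by increasing $x$. A ranking function sees only $x$.

**Lemma 2.** *If $a(x)=\frac12\cos x$ and $b(x)=\frac12\sin x$ on $[0,\pi/2]$, then every measurable $g$ has $K(g)\ge\pi/8$.*

*Proof.* Let $x<x'$ and $\delta=x'-x$. The density with which the item at $x'$ is truly higher, minus the density with which it is truly lower, is
$$a(x)a(x')+b(x)b(x')+b(x)a(x')-a(x)b(x')=\tfrac14(\cos\delta-\sin\delta)=:w(\delta).$$
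Since $w(\pi/2-\delta)=-w(\delta)$, the same difference equals $w(\delta)$ for all $x\ne x'$ if we take $\delta=(x'-x)\bmod\pi/2$. Consequently
$$K(g)=C+2\iint_{\delta<\pi/4}w(\delta)\,\lambda(g,x',x)\,dx\,dx',$$
where $C$ does not depend on $g$. On $[0,\pi/4]$ the function $w$ decreases to zero, so it is a positive mixture of the indicators of $\{\delta<s\}$ with $s\le\pi/4$. We claim that, for each such $s$,
$$\iint_{\delta<s}\lambda(g,x',x)\,dx\,dx'\ge s^2/2 .$$

This is the standard count of backward arcs in a power of a directed cycle (compare [9]). By averaging over two opposite ways of breaking ties, we may assume that $g$ gives a strict order. The measure $u(x)$ of the set ranked above $x$ is then uniformly distributed on $[0,\pi/2]$. Among the $x'$ with $\delta<s$, a set of measure at least $(s-u(x))_+$ is ranked below $x$. Integrating over $x$ proves the claim.

The function $g(x)=x$ attains equality for every $s$, so it minimizes $K$. Its error is
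$$2\iint_{x<x'}a(x)b(x')\,dx\,dx'=\tfrac12\int_0^{\pi/2}\sin^2x\,dx=\pi/8.\qquad∎$$

For positions in $[0,1]$, let $g_t(x)=(x-t)\bmod1$. This *cyclic shift* moves $[0,t)$ to the top of the ranking.

**Lemma 3.** *For all densities $a,b$ on $[0,1]$, some $t$ has $K(g_t)\le\pi/8$. If $a$ and $b$ are constant on each interval of a partition, $t$ can be taken to be an endpoint.*

*Proof.* Put $A(t)=\int_0^ta$, $B(t)=\int_0^tb$ and $c=\frac12-B(1)$. Reversing the positions and exchanging the piles if necessary, we may assume that $c\le0$.

Passing from $g_0$ to $g_t$ reverses exactly the pairs separated by $t$. These have mass $2(A+B)(1-A-B)$, of which $g_0$ misorders $2A(B(1)-B)$, with $A,B$ evaluated at $t$. Expanding gives
$$K(g_t)=K(g_0)+2q_0-2q(t),\qquad q(t)=(A(t)-c)^2+\big(\tfrac12-B(t)\big)^2,$$
where $q_0=q(0)=q(1)=c^2+\frac14$.

Choose $t$ to maximize $q$, and call the maximum $q^*$. On an interval where $a,b$ are constant, $q$ is convex, which gives the claim about endpoints. We have $K(g_0)=2\int A\,dB$ and $A\le c+\sqrt{q^*-(\frac12-B)^2}$. Substituting $v=\frac12-B$ yields $K(g_t)\le\Phi(q^*)$, where
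$$\Phi(q)=2\int_c^{1/2}\sqrt{q-v^2}\,dv+c-2c^2+2q_0-2q .$$
Since $q_0=c^2+\frac14$ and $c\le0$, we have $\int_c^{1/2}(q_0-v^2)^{-1/2}dv=\pi/2$. Thus $\Phi'(q)\le\pi/2-2<0$ for $q>q_0$, and
$$\Phi(q^*)\le\Phi(q_0)=\frac\pi2q_0-2c^2=\frac\pi8-\Big(2-\frac\pi2\Big)c^2\le\frac\pi8.\qquad∎$$

**Proof of Theorem 2.** For a design, put $v_i=b_ie_{l_i}+a_ie_{m_i}$. Its value is $1/2$ if and only if $\omega(v_i,v_j)=0$ for all $i,j$. Sufficiency follows from (3). Conversely, reversing an order replaces its error $R$ by $1-R$. If the value is $1/2$, all orders therefore have error $1/2$, and exchanging two adjacent types shows that $\omega(v_i,v_j)=0$.

(i) In these cases $\omega$ has rank two. The numbers $s_l=\omega(\boldsymbol\rho,e_l)$ strictly increase with $l$, and $\sum_l\rho_ls_l=0$. Modulo the kernel of $\omega$, the hyperplane $\{v:\omega(\boldsymbol\rho,v)=0\}$ is a line, so $\omega$ vanishes on it. It suffices to construct both kinds of design inside this hyperplane.

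Divide an interval into pieces of lengths $\rho_l|s_l|$ for the ratings with $s_l<0$, in increasing order of $l$. Divide it again into pieces of lengths $\rho_ms_m$ for the ratings with $s_m>0$, in increasing or decreasing order as required. A piece of length $w$ in the common refinement gives the type $(l,m,w/|s_l|,w/s_m)$. If some $s_l=0$, append the type $(l,m,\rho_l,0)$, where $m$ is the last upper rating used. All the resulting $v_i$ lie in the hyperplane.

(ii) Given a crossing design, represent its types by consecutive intervals with constant densities. Lemma 1 with $\Delta=0$, Eq. (4) and Lemma 3 show that its value is at most $(\pi/8)/(1-\kappa)$.

For the lower bound, take the model of Lemma 2, and assign ratings by cutting the true order into parts of masses $\rho_1,\dots,\rho_k$. The intervals on which both piles have constant ratings form a crossing design. A ranking of its types is a function of $x$. By Lemma 2 and (4), its value is at least $(\pi/8-\kappa)/(1-\kappa)$.

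Now do the same with $a=b=\frac12$ on $[0,1]$ and with the upper pile in decreasing order. For $x<x'$, the item at $x$ is the higher one exactly when it is in the upper pile. Every $g$ thus has $K(g)=1/2$, and the resulting nested design has value at least $(1/2-\kappa)/(1-\kappa)$.

(iii) For $k\ge5$, part (ii) gives $\theta_0(\mathbf u_k)\le5\pi/32<1/2$. For $k=4$, the form $\omega$ has Pfaffian $1$, so it is nondegenerate. In a design of value $1/2$, the $v_i$ would therefore span a space of dimension at most two.

This space contains $\mathbf u_4$, and each $v_i$ has at most two nonzero entries. So two of the $v_i$ have complementary supports of size two, and each is constant on its support. In a crossing design these supports must be $\{1,3\}$ and $\{2,4\}$. But $\omega(e_1+e_3,e_2+e_4)=2\ne0$. Hence $V_+<1/2$. ∎

**Proof of Theorem 3.** Take $k=\lceil2/\beta\rceil$ and $\boldsymbol\rho=\mathbf u_k$. The two explicit designs in the proof of Theorem 2(ii) have values at least $\theta'=(\pi/8-1/k)/(1-1/k)$. By (4), the given algorithm has expected error $R_0$ at most
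$$\frac{\pi/8-\beta}{1-1/k}\le\theta'-\frac\beta2.$$
The proof of Theorem 1(i) uses only a common lower bound on the values of its two designs, so it applies with $\theta'$ and $\beta/2$. This proves the first claim. It also shows that any class satisfying the hypothesis is learnable. Since $\mathcal F_+$ is not, it admits no worst-case error below $\pi/8$.

For the upper bound, fix $\mu$ and $f\in\mathcal F_+$. Represent the integers by consecutive intervals of lengths $\mu(x)$, each lying entirely in the pile of $x$. By Lemma 3, moving some initial segment of the integers to the top gives Kendall error at most $\pi/8$. These shifts induce at most $n+1$ orders on $n$ instances. Minimizing the empirical error over them takes polynomial time and has expected excess error tending to zero, uniformly in $\mu$ and $f$ [4]. ∎

## C Proof of Theorem 4

**Infinite nesting dimension.** Divide a nest-shattered sequence of length $2nk$ into $k$ consecutive groups of equal size, and put the uniform distribution on it. In group $i$, give a random half of the instances the rating $\lceil i/2\rceil$ and the others the rating $k+1-\lceil i/2\rceil$. The class probabilities are $\mathbf u_k$, and by Definition 4 some $f\in\mathcal F$ ranks this distribution perfectly.

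Fix the sample size and let $n\to\infty$. Given the sample and two test instances, the two test ratings become independent, each symmetric about $(k+1)/2$. By (3), the expected error of every algorithm tends to $1/2$.

**Finite nesting dimension.** We may assume $d\ge2$. Put $J=32d^2$. Applying the Erdős–Szekeres theorem $J$ times gives a number $r=r(d)$ with the following property: any sequence of $r$ vectors in $\mathbb R^J$ that pairwise differ in every coordinate has a subsequence of length $d+1$ that is monotone in every coordinate.

Put $G=4J^2r^2$ and let $k\ge k_d:=G$. Divide the ratings into $G$ consecutive groups, each of size at most $2k/G$.

*Step 1: Reduction to a prior.* Our algorithms will output functions into $\{0,1,2,3\}$. For a fixed sample size $M$, the deterministic algorithms of this kind form a compact product space, on which the expected error under each $\mathcal D$ is continuous. By the minimax theorem [17], it suffices to find one $M$ such that, for every finitely supported prior on the admissible $\mathcal D$, some algorithm has average error at most $1/2-c_d$. Fix such a prior. Below, $o(1)$ refers to $M\to\infty$, uniformly over priors.

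*Step 2: Approximate independence.* We use the conditioning argument of [13, 14]. Let $S_t$ be the first $t$ examples. Let $H_t\le\ln k$ be the conditional entropy of the rating of a new example, given its instance and $S_t$. By exchangeability, $H_t$ is nonincreasing.

Draw $r$ new examples $(x^i,y^i)$, and let $p^i$ be the conditional law of $y^i$ given $S_t$ and $x^i$. Compare the true ratings with simulated ratings drawn independently from $p^1,\dots,p^r$, keeping $S_t$ and the instances unchanged. By the chain rule, the relative entropy of the true joint law with respect to the simulated one is at most $r(H_t-H_{t+r-1})$. For some $t<M$ this is at most $r^2\ln k/M$. Fix that $t$. By Pinsker's inequality, the two laws are at total variation distance $o(1)$.

*Step 3: The predictions are sparse.* Call a rating *heavy* for $p^i$ if it has probability at least $\zeta=1/(kJ)$. Let $\mathcal N$ be the event that $d$ of the new instances can each be assigned a pair $(l_s,m_s)$ of its heavy ratings so that
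$$l_1<\dots<l_d<m_d<\dots<m_1 .$$
These instances are not nest-shattered, so one of the $2^d$ choices of ratings from these pairs is impossible under the true law. Under the simulated law it has conditional probability at least $\zeta^d$. Therefore $\mathbf P(\mathcal N)=o(1)$.

If a fixed set of $2d$ ratings is heavy for all of $p^1,\dots,p^d$, then $\mathcal N$ occurs. The $p^i$ are i.i.d. given $S_t$ and $\mathcal D$. By Jensen's inequality, the set is thus heavy for $p^1$ with probability at most $\mathbf P(\mathcal N)^{1/d}$. Hence, with probability $1-o(1)$, every $p^i$ is *sparse*, meaning that it has fewer than $2d$ heavy ratings.

*Step 4: Comparable predictions give an advantage.* For a sparse $p$, list each rating $l$ exactly $\lfloor Jp_l\rfloor$ times. The mass lost in rounding is at most $(2d-1)/J+k\zeta=2d/J$. Pad the list to length $J$ by repeating its first entry, and sort it as $z_1\le\dots\le z_J$. Every listed rating has $p_l\ge1/J$, and the empirical law $\hat p$ of the list is within total variation distance $2d/J$ of $p$.

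Let $C(p)\in\{1,\dots,G\}^J$ record the groups of $z_1,\dots,z_J$. Write $C\prec C'$ for strict inequality in every coordinate.

Suppose that $C(p)\prec C(p')$, so that $z_a<z'_a$ for all $a$. If $z_a<z_b$, then $\operatorname{sgn}(z'_b-z_a)+\operatorname{sgn}(z'_a-z_b)\ge0$. If $z_a=z_b$, both signs are positive. Thus $\omega(\hat p,\hat p')\ge\sum_l\hat p_l^2\ge1/(2d)$, and
$$\omega(p,p')\ge\frac1{2d}-\frac{8d}J=\frac1{4d}.\tag{5}$$

*Step 5: Comparable predictions are frequent.* If the lists of $p^i$ and $p^j$ meet a common group, the simulated ratings share a group with conditional probability at least $J^{-2}$. The true ratings are independent and uniform, so they share a group with probability at most $2/G$. The probability that some two lists meet a common group is therefore at most
$$\binom r2\frac{2J^2}G+o(1)\le\frac14+o(1).$$

For large $M$, then, with probability at least $1/2$ all the predictions are sparse, $\mathcal N$ fails, and no two lists meet a common group. In that event, some $d+1$ of the lists are strictly monotone in every coordinate.

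If two coordinates $a<b$ moved in opposite directions, the $d+1$ intervals $[z_a,z_b]$ would be strictly nested, and the outer $d$ of them would witness $\mathcal N$. So all coordinates move in the same direction, and $C(p^i)\prec C(p^j)$ for some $i,j$. By exchangeability,
$$\mathbf P\big(C(p^1)\prec C(p^2)\big)\ge\frac1{2r^2}.\tag{6}$$

*Step 6: The algorithm.* Draw $C,C'$ independently and uniformly from $\{1,\dots,G\}^J$. Unless $C\prec C'$, output a constant. Otherwise give score 1 to the instances whose prediction has $C(p)=C$, and score 2 to those with $C(p)=C'$. Give all remaining instances score 0, or all of them score 3, according to a fair coin.

The coin cancels the contribution of the remaining instances to (3). The average error is therefore
$$\frac12-\frac{G^{-2J}}{2Z}\,\mathbf E\big[\mathbf I_{\{C(p^1)\prec C(p^2)\}}\operatorname{sgn}(y^2-y^1)\big].$$
By Step 2, (5) and (6), the expectation is at least $1/(8dr^2)-o(1)$. Since $2Z\le1$, the theorem holds with $c_d=G^{-2J}/(16dr^2)$. ∎
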